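# Optimal Structure-Adaptive Rates for Stochastic Deep Unrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unrolling networks for linear inverse problems in which each layer applies one subset of the forward operator and one approximate projection onto a closed, possibly non-convex, image set. The guarantee of Tang, Mukherjee and Schönlieb for such a network is informative only if the restricted eigenvalue $\mu_c$ exceeds half of the subset smoothness constant $L_s$. After adding one skip connection, we prove linear convergence for every partition of the data, down to single rows, under the standard condition for the full-batch method. The error floor approaches that of the full-batch bound. In the rate, $L_s$ is replaced by $\min\{L_s,\mathcal W\sqrt{L_cL_s}\}$, divided by the square root of a logarithm. Here $L_c$ is the restricted smoothness constant and $\mathcal W$ is the Gaussian width of the descent cone. A lower bound for all algorithms that use subsets and projections shows that this quantity is optimal, including the logarithm. We also show that the earlier contraction factor is incorrect, and that without the skip connection the network can fail for every step size.

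## 1. Introduction

Unrolling networks such as the learned primal-dual network (Adler & Öktem, 2018) apply the forward operator and its adjoint in every layer. In large tomographic problems these products dominate the cost. The learned stochastic primal-dual (LSPD) network of Tang, Mukherjee & Schönlieb (2021) uses only one subset of the measurements per layer, and loses little accuracy in their experiments.

Their main theorem models the primal subnetwork as an approximate projection and states the contraction factor $2(1-\mu_c/L_s)$. The constant $L_s$ measures a subset on the whole image space, and it grows as the subsets shrink. For Gaussian measurements, the factor is below one only when each subset has more rows than the image has pixels. The error floor is set by the noisiest subset.

We ask whether small subsets are a real obstruction, and how many subset evaluations a reconstruction requires.

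### 1.1. Contributions of this work

- **Convergence for every minibatch size.** A network that averages the input of its primal subnetwork converges linearly under a condition on the full operator alone. The condition holds whenever the earlier bound is informative. The error floor is that of the full-batch bound, up to constants, plus a term that vanishes with the averaging weight (Theorem 3.1).

- **A rate that adapts to the image set.** When the full-batch condition holds with a fixed margin, $O(\min\{L_s,\mathcal W\sqrt{L_cL_s}\}/\mu_c)$ layers halve the error bound, and a further logarithmic factor can be saved. This can be nearly the square root of the usual count $L_s/\mu_c$. To our knowledge the gain is new even for convex sets.

- **A matching lower bound.** No algorithm that accesses the problem through subsets and projections has a better worst-case count, apart from an absolute constant (Theorem 3.2).

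- **A correction and a Gaussian case study.** We give a counterexample to the earlier factor and determine the correct threshold for the original network (Proposition 3.3). For Gaussian maps, order $\mathcal W^2$ measurements in total suffice for any subset size, and we bound the error after a single ordered pass (Theorem 3.4).

The paper is theoretical. All proofs are in the Appendix.

## 2. Algorithmic Framework

### 2.1. Background

We observe
$$b=Ax^\dagger+w,\qquad A\in\mathbb R^{n\times d}.$$
The sampling operators $S_1,\dots,S_m$ partition the $n=mq$ rows into subsets of size $q$. We use the normalization
$$A_i=\frac{S_iA}{\sqrt q},\quad b_i=\frac{S_ib}{\sqrt q},\quad w_i=\frac{S_iw}{\sqrt q},\quad H_i=A_i^TA_i,\quad H=\frac1m\sum_iH_i=\frac{A^TA}{n}.$$
Norms are Euclidean or spectral. We put $L_s=\max_i\|H_i\|$ and $L_f=\|H\|$, so that $L_f\le L_s\le mL_f$.

Given a primal subnetwork $\mathcal P$, a layer of the *Simplified LSPD* network draws $i$ uniformly and computes
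$$x_{k+1}=\mathcal P\big(x_k-\tau A_i^T(A_ix_k-b_i)\big).\tag{1}$$
For $\tau=1/L_s$, under assumptions A.1–A.3 below, Tang et al. (2021, Theorem 3.1) state
$$\mathbb E\|x_K-x^\dagger\|\le\alpha^K\|x_0-x^\dagger\|+\frac{1-\alpha^K}{1-\alpha}(\varepsilon+\delta),\qquad\alpha=2\Big(1-\frac{\mu_c}{L_s}\Big),\tag{2}$$
where $\varepsilon$ is the projection error and $\delta$ is a noise term. Their extension to sketched operators (Tang et al., 2022) is governed by the same ratio. For convex sets and noiseless data, Tang, Egiazarian, Golbabaee & Davies (2019, Theorem 4.7) prove the factor $(1-\mu_c/L_e)^{1/2}$, where $L_e\le L_s$ is an expected smoothness constant.

Full-batch projected gradient descent is better understood. Oymak, Recht & Soltanolkotabi (2018) bound its rate by the norm of $I-\tau H$ on the descent cone. Traonmilin et al. (2024) and Joundi et al. (2025) treat generalized and learned projections. Stochastic guarantees are available for sparse and low-rank models (Nguyen et al., 2017; Jeong & Needell, 2023). Gaussian widths also control sketching methods that randomly mix the rows of $A$ (Pilanci & Wainwright, 2016). Our main theorem concerns a deterministic operator, a fixed partition and an arbitrary closed set.

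### 2.2. Stochastic unrolling with an averaged input

We add a skip connection between the inputs of consecutive primal subnetworks.

> **Averaged LSPD.** Choose $z_0\in\mathbb R^d$ and set $x_0=\mathcal P(z_0)$. For $k=0,\dots,K-1$, draw $i\in[m]$ uniformly and independently, and compute
> $$\begin{aligned}y_{k+1}&=A_ix_k-b_i,\\ z_{k+1}&=(1-\eta)z_k+\eta\,(x_k-\tau A_i^Ty_{k+1}),\\ x_{k+1}&=\mathcal P(z_{k+1}).\end{aligned}$$

A layer makes the same operator and subnetwork calls as (1), which is the case $\eta=1$. The update rule is not new. It is the normal map-based stochastic gradient method of Qiu, Jiang & Milzarek (2023), with $\mathcal P$ in place of a convex proximal map. They prove stationarity and identification results for it, whereas we prove global recovery bounds.

## 3. Theoretical Analysis of Averaged LSPD

### 3.1. Generic assumptions

The first three assumptions are those of Tang et al. (2021).

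**A.1 (Approximate projection).** $\mathcal P(z)=P_{\mathcal M}(z)+e(z)$, where $P_{\mathcal M}(z)$ is a nearest point to $z$ in $\mathcal M$ and $\|e(z)\|\le\varepsilon$. Both maps are measurable.

**A.2 (Interpolation).** The set $\mathcal M$ is closed and contains $x^\dagger$. We exclude the trivial case $\mathcal M=\{x^\dagger\}$.

**A.3 (Restricted eigenvalues).** Let $\mathcal C=\{t(x-x^\dagger):t\ge0,\ x\in\mathcal M\}$. The numbers $\mu_c>0$ and $L_c$ are the best constants in
$$v^THv\ge\mu_c\|v\|^2,\qquad v^TH_iv\le L_c\|v\|^2\qquad(v\in\mathcal C,\ i\in[m]).$$

Let $\mathcal T=\{v\in\mathcal C:\|v\|\le1\}$. Its support function and Gaussian width are
$$h(z)=\sup_{v\in\mathcal T}\langle v,z\rangle,\qquad\mathcal W=\mathbb E\,h(g),\quad g\sim\mathcal N(0,I_d).$$
In this notation the noise term in (2) is $\delta=\frac2{L_s}\max_ih(A_i^Tw_i)$. Put $\kappa=1$ if $\mathcal M$ is convex and $\kappa=2$ otherwise.

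We replace the requirement $\alpha<1$ by the full-batch contraction condition used by Oymak et al. (2018).

**A.4 (Full-batch margin).** For some $\tau>0$ and $\gamma\in(0,1]$,
$$\kappa\sup_{u,v\in\mathcal T}|v^T(I-\tau H)u|\le1-\gamma.$$

This condition does not involve the partition. For $\tau=1/L_f$ the matrix $I-\tau H$ is positive semidefinite. By Cauchy–Schwarz, A.4 then holds with $\gamma=1-\kappa(1-\mu_c/L_f)$ whenever this number is positive. In particular, **$\alpha<1$ implies A.4 with $\gamma\ge1-\alpha$.** Larger values of $\tau$ cover compressive measurements.

### 3.2. Estimation error bounds

Define
$$\lambda=\max\{1,\tau L_f\},\qquad\chi=\frac{L_s}{L_c\mathcal W^2},\qquad\ell=\sqrt{\max\{1,\log(\chi/\lambda^2)\}},$$
$$L_\star=\min\big\{L_s,\ \mathcal W\sqrt{L_cL_s}\big\},\qquad L_{\rm eff}=L_\star/\ell.$$
For the step size $\tau=1/L_f$ we have $\lambda=1$.

**Theorem 3.1 (Upper bound).** *Assume A.1–A.4 and let $0<\eta\le\gamma^2/(5000\,\tau L_{\rm eff})$. For every $z_0$, $w$ and $K$, Averaged LSPD satisfies*
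$$\mathbb E\|x_K-x^\dagger\|\le3\Big(1-\frac{\gamma\eta}2\Big)^K\|z_0-x^\dagger\|+\frac{14\sqrt\lambda\,\varepsilon+5\delta_0+140\sqrt{\eta\tau L_\star}\;\nu}{\gamma},\tag{3}$$
*with either of the following choices:*
$$\text{(I)}\quad\delta_0=\tau h\Big(\frac{A^Tw}n\Big),\qquad\nu=\sqrt\lambda\,\varepsilon+\sqrt{\frac\tau n}\,\|w\|;$$
$$\text{(II)}\quad\delta_0=\frac\tau m\sum_ih(A_i^Tw_i),\qquad\nu=\sqrt\lambda\,\varepsilon.$$
*The statement remains true if $L_s$, $L_c$ and $\mathcal W$ are replaced throughout by upper bounds.*

A.4 forces $\tau\le2/\mu_c$. With the largest allowed $\eta$, the first term of (3) is therefore halved every $O(\gamma^{-3}L_{\rm eff}/\mu_c)$ layers.

With choice (I), the term $(\sqrt\lambda\,\varepsilon+\delta_0)/\gamma$ is, up to constants, the floor in the usual full-batch bound. The extra cost of subsampling is the last term of (3), which tends to zero with $\eta$.

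Choice (II) compares directly with (2). Suppose $\alpha<1$, and take $\tau=1/L_f$ and $\eta=\gamma^2/(5000\tau L_\star)$. Since $L_f\ge\mu_c>L_s/2$, we have $\delta_0\le\delta$. The floor is then at most $16(\varepsilon+\delta)/(1-\alpha)$.

The reason for the faster rate is that the projection error is controlled by $h(z_k-x^\dagger)$. Gradient noise can make $\|z_k-x^\dagger\|$ large while this quantity stays small. The effective step $\eta\tau$ can therefore be far larger than $1/L_s$.

We next show that $L_{\rm eff}$ is the right quantity. Consider any randomized algorithm that knows the dimensions and accesses the problem through two kinds of adaptively chosen calls. A *subset call* at $i$ returns the whole pair $(A_i,b_i)$. A *projection call* at $z$ returns $P_{\mathcal M}(z)$. Memory and other computation are unrestricted.

**Theorem 3.2 (Lower bound).** *Let $Q\ge2$, $\bar L_s\ge\bar L_c\ge64$ and $\bar{\mathcal W}>0$ satisfy*
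$$\bar{\mathcal W}^2\ge10^6\log\bar L_s\,\log Q,\qquad\bar\chi:=\frac{\bar L_s}{\bar L_c\bar{\mathcal W}^2}\ge1,$$
*and put*
$$\bar L_{\rm eff}=\frac{\bar{\mathcal W}\sqrt{\bar L_c\bar L_s}}{\sqrt{\max\{1,\log\bar\chi\}}}.$$
*For every algorithm making at most $\bar L_{\rm eff}/32000$ subset calls and $Q$ projection calls, there is a noiseless problem with convex $\mathcal M\ni x^\dagger$ and*
$$\mu_c=L_f=1,\qquad L_s\le\bar L_s,\qquad L_c\le\bar L_c,\qquad\mathcal W\le\bar{\mathcal W},$$
*on which its output satisfies $\mathbb E\|\hat x-x^\dagger\|>\frac14\|x^\dagger\|$.*

On this class A.4 holds with $\tau=\gamma=1$, whether or not $\mathcal M$ is convex. By Theorem 3.1, Averaged LSPD with $z_0=0$ reaches expected error $\frac14\|x^\dagger\|$ after $\lceil25000\,\bar L_{\rm eff}\rceil$ layers. Thus, provided $Q$ exceeds this number of layers, the optimal number of subset calls is $\Theta(\bar L_{\rm eff})$. Increasing $\bar L_c$ or $\bar{\mathcal W}$ enlarges the class, so the bound $\Omega(\bar L_s)$ obtained at $\bar\chi=1$ persists when they are increased further.

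For example, take $\bar L_s=Q=m$, $\bar L_c=64$ and $\bar{\mathcal W}=1000\log m$, with $m$ large. The optimal count is $\Theta(\sqrt{m\log m})$. Both the usual estimate $L_s/\mu_c$ and the cost of one full gradient are of order $m$.

The next result shows why the network had to be changed.

**Proposition 3.3 (The network without averaging).** *Consider (1) with $\varepsilon=0$, $w=0$ and $x_0\in\mathcal M$.*

*(a) Under A.1–A.3, with $\tau=1/L_s$, we have $\mathbb E\|x_K-x^\dagger\|\le\big(2\sqrt{1-\mu_c/L_s}\big)^K\|x_0-x^\dagger\|$.*

*(b) For every $m\ge2$ and $c\in(\frac12,1)$, there is an instance with $\mu_c/L_s=(1-\frac1m)(1-c^2)$ on which $\tau=1/L_s$ gives $\|x_k-x^\dagger\|=1$ for all $k$.*

*(c) For every $d\ge3$, there is an instance with $q=1$ and $\mu_c=L_c=L_f=1$ on which every sequence of step sizes gives $\|x_k-x^\dagger\|=\sqrt d$ for all $k$.*

Taking $m=4$ and $c=0.55$ in (b) gives $\alpha<0.96$, so (2) is false as stated. By (a) and (b), the threshold for $\mu_c/L_s$ that is valid for all $m$ is $3/4$. Averaged LSPD converges linearly on this counterexample and on the instances in (c).

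### 3.3. Case study: Gaussian map

**Theorem 3.4.** *Assume A.1–A.2. Let $A$ have independent $\mathcal N(0,1)$ entries, let $\tau=1$, and let $q$ be any divisor of $n$.*

*(a) There is an absolute constant $C$ such that, if $t>0$ and $n\ge C(\mathcal W+t)^2$, then A.3 and A.4 hold with $\gamma=\frac12$ with probability at least $1-2e^{-t^2}$. On this event Theorem 3.1 applies for all $K$.*

*(b) Let $w\sim\mathcal N(0,\sigma^2I_n)$ be independent of $A$, and let $z_0$ be fixed. Suppose $0<t\le m/2$ and $n\ge2200\,t\,\mathcal W^2$. Run Averaged LSPD with $\eta=2t/m$, using each subset once in the order $1,\dots,m$. Then, in expectation over $A$ and $w$,*
$$\mathbb E\|x_m-x^\dagger\|\le3e^{-t}\|z_0-x^\dagger\|+4\varepsilon+100\,\sigma\mathcal W\sqrt{t/n}.$$

For non-convex sets, the case study of Tang et al. (2021) requires $q\gtrsim d$. Here $q=1$ is allowed, and the conditions do not involve $d$. The whole network in (b) costs one application of $A$ and one of $A^T$.

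**Remark (Scope).** We have not optimized the constants, and we do not claim that the dependence on $\gamma$ is sharp. When $\mu_c/L_s$ is close to one, $\eta=1$ with Proposition 3.3(a) gives a better numerical factor. For convex sets with $\mu_c\ll L_f$, the bound of Tang et al. (2019) can be better than (3). Theorem 3.2 concerns a constant-factor reduction of the error, not the dependence on the final accuracy.

## Appendix A. Proof of Theorem 3.1

Translate $\mathcal M$ and the iterates so that $x^\dagger=0$ and $b_i=w_i$. We smooth $h$ at a scale proportional to the current error and use the result as a Lyapunov function. The smoothing appears only in the analysis.

### Preliminaries

Let $\overline{\mathcal T}$ be the closed convex hull of $\mathcal T$. The function $h$ is its support function, and $0\le h(z)\le\|z\|$. By A.3, A.4 and convexity,
$$\|A_iv\|^2\le L_c,\qquad\tau v^THv\le2\qquad(v\in\overline{\mathcal T}).\tag{4}$$

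We check that $\eta\le1$. We have $\tau\mu_c\ge\gamma$ by A.4, and $\mathcal W^2\ge1/(2\pi)$ because $\mathcal T$ contains $0$ and a unit vector. Since $\ell\le\max\{1,\sqrt\chi\}$, we get $L_{\rm eff}\ge\min\{L_s,L_c\mathcal W^2\}\ge\mu_c/(2\pi)$. Hence $\eta\le2\pi/5000$.

We use the standard projection bound (cf. Oymak et al., 2018)
$$\|P_{\mathcal M}(z)\|\le\kappa h(z).\tag{5}$$
To see it, let $u=P_{\mathcal M}(z)$. The inequality $\|z-u\|\le\|z\|$ gives $\|u\|^2\le2\langle u,z\rangle\le2\|u\|h(z)$. For convex $\mathcal M$, the inequality $\langle z-u,-u\rangle\le0$ removes the factor 2.

Call a family $(\Phi_R)_{R\ge0}$ of convex functions a *$\theta$-smoothing* if:

- $\Phi_0=h$, and $0\le\Phi_{R'}-\Phi_R\le\theta(R'-R)$ whenever $R'\ge R$;
- for $R>0$, the function $\Phi_R$ is differentiable and its gradient lies in $\overline{\mathcal T}$.

Write
$$\psi_{R,z}(y)=\Phi_R(z+y)-\Phi_R(z)-\langle\nabla\Phi_R(z),y\rangle.$$
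This function is convex and nonnegative in $y$.

We need two examples. The *quadratic smoothing* (Nesterov, 2005) is
$$\Phi_R(z)=\max_{v\in\overline{\mathcal T}}\big\{\langle v,z\rangle+\theta R(1-\|v\|^2)\big\}.$$
Its gradient is $P_{\overline{\mathcal T}}(z/(2\theta R))$, so $\psi_{R,z}(y)\le\|y\|^2/(4\theta R)$.

The *Gaussian smoothing* is
$$\Phi_R(z)=\mathbb E\,h(z+sg),\qquad s=\theta R/\mathcal W.$$
It is nondecreasing in $R$ by Jensen's inequality, and $\theta$-Lipschitz in $R$ by subadditivity of $h$. For $R>0$ it is smooth, with gradient $\mathbb E\nabla h(z+sg)\in\overline{\mathcal T}$. Differentiating the Gaussian density, and using $\langle\nabla h(\cdot),g\rangle\le h(g)$, gives
$$\nabla^2\Phi_R(z)=\frac1s\,\mathbb E\big[\nabla h(z+sg)\,g^T\big],\qquad\operatorname{tr}\nabla^2\Phi_R(z)\le\frac{\mathcal W}s.\tag{6}$$
This way of controlling a smoothed support function comes from online learning (Abernethy et al., 2014).

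### A drift lemma

We write $\mathbb E_k$ for expectation conditional on everything before step $k$.

**Lemma A.1.** *Let $\eta,\gamma\in(0,1]$, $0<\theta\le\gamma/33$, $R_0>0$ and $a_1,a_2\ge0$. Fix a $\theta$-smoothing and a point $z_0$. Suppose*
$$z_{k+1}=\bar z_k+D_k+\eta\xi_k,\qquad\bar z_k=(1-\eta)z_k+\eta p_k,$$
*where $p_k$ is determined by the past and $\mathbb E_kD_k=0$. Suppose that, for all $k$ and all $R\ge h(z_k)+R_0$:*

*(i) $h(p_k)\le(1-\gamma)h(z_k)+a_1$ and $\mathbb E_kh(\xi_k)\le a_2$;*

*(ii) $\mathbb E_k\langle v,D_k\rangle_+\le6\eta R$ for all $v\in\overline{\mathcal T}$;*

*(iii) $\mathbb E_k\psi_{R,\bar z_k}(D_k)\le9\eta\theta R$.*

*Then, with $a=a_1+a_2$,*
$$\mathbb E\,h(z_K)\le\frac{33}{32}\Big[\Big(1-\frac{\gamma\eta}2\Big)^K\|z_0\|+\frac{2a+33\theta R_0}\gamma\Big].$$

*Proof.* The map $R\mapsto\Phi_R(z)+R_0$ is a contraction of $[0,\infty)$. Let $V(z)$ be its fixed point, and put $U(z)=V(z)-R_0=\Phi_{V(z)}(z)$. Then
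$$h(z)\le U(z)\le\frac{h(z)+\theta R_0}{1-\theta}.\tag{7}$$

Set $R=V(z_k)$, $R'=V(z_{k+1})$ and $\Delta=\Phi_R(z_{k+1})-\Phi_R(z_k)$. By (7), this $R$ is admissible in (ii) and (iii). We have
$$R'-R=\Delta+\Phi_{R'}(z_{k+1})-\Phi_R(z_{k+1})\le\Delta+\theta(R'-R)_+.$$
Thus $(R'-R)_+\le\Delta_+/(1-\theta)$, and
$$U(z_{k+1})\le U(z_k)+\Delta+\frac\theta{1-\theta}\Delta_+.\tag{8}$$

By convexity, (i) and (7),
$$\Phi_R(\bar z_k)-\Phi_R(z_k)\le\eta\big(h(p_k)+\theta R-U(z_k)\big)\le-\gamma\eta U(z_k)+\eta(a_1+\theta R).$$
Because $\nabla\Phi_R\in\overline{\mathcal T}$, adding $\eta\xi_k$ to the argument increases $\Phi_R$ by at most $\eta h(\xi_k)$. Therefore
$$\Delta\le-\gamma\eta U(z_k)+\eta\big(a_1+\theta R+h(\xi_k)\big)+\langle\nabla\Phi_R(\bar z_k),D_k\rangle+\psi_{R,\bar z_k}(D_k).$$
It follows that
$$\mathbb E_k\Delta\le-\gamma\eta U(z_k)+\eta(a+10\theta R),\qquad\mathbb E_k\Delta_+\le\eta(a+10\theta R+6R).$$
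Substituting in (8) gives
$$\mathbb E_kU(z_{k+1})\le(1-\gamma\eta)U(z_k)+\frac{\eta(a+16\theta R)}{1-\theta}.$$
Since $R=U(z_k)+R_0$ and $16\theta/(1-\theta)\le\gamma/2$, we obtain
$$\mathbb E_kU(z_{k+1})\le\Big(1-\frac{\gamma\eta}2\Big)U(z_k)+\frac{\eta(a+16\theta R_0)}{1-\theta}.$$
Iterate this inequality, and use (7) and $1/(1-\theta)\le33/32$. ∎

### Curvature along subset gradients

For the rest of this appendix, use the quadratic smoothing if $\chi\le1$ and the Gaussian smoothing if $\chi>1$. We write $\mathbb E_i$ for the average over $i\in[m]$.

**Lemma A.2.** *Fix $z$ and $R>0$, and let $\psi=\psi_{R,z}$.*

*(a) For all $i$ and $r\in\mathbb R^q$, we have $\psi(A_i^Tr)\le L_\star\|r\|^2/(2\theta R)$.*

*(b) If $u\in\mathcal C\cup(-\mathcal C)$ and $\|u\|\le\theta R/(2L_{\rm eff})$, then $\mathbb E_i\psi(H_iu)\le L_{\rm eff}\|u\|^2/(\tau\theta R)$.*

*Proof.* (a) If $\chi\le1$, then $L_\star=L_s$, and the claim follows from $\|A_i^Tr\|^2\le L_s\|r\|^2$.

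Let $\chi>1$ and $y=A_i^Tr$. By (4), $|\langle v,y\rangle|\le\sqrt{L_c}\|r\|$ for $v\in\overline{\mathcal T}$. Also $\mathbb E|\langle g,y\rangle|\le\sqrt{L_s}\|r\|$. So (6) gives, at every point $x$,
$$y^T\nabla^2\Phi_R(x)\,y\le\frac{\sqrt{L_cL_s}}s\|r\|^2=\frac{L_\star}{\theta R}\|r\|^2.\tag{9}$$
Taylor's formula proves (a).

(b) If $\ell=1$, apply (a) with $r=A_iu$ and use $u^THu\le2\|u\|^2/\tau$.

Suppose $\ell>1$. Then the smoothing is Gaussian and $\chi/\lambda^2=e^{\ell^2}$. Put
$$y_i=H_iu,\qquad F_i(t)=y_i^T\nabla^2\Phi_R(z+ty_i)\,y_i,\qquad M=\frac{L_\star\|u\|^2}{\tau\theta R}.$$
By (9) and (4), $\mathbb E_iF_i(t)\le2M$ for every $t$.

At $t=0$ the Hessian does not depend on $i$, which gives a better bound. Cauchy–Schwarz gives $y_iy_i^T\preceq(u^TH_iu)H_i$, so $\mathbb E_iy_iy_i^T\preceq L_cL_f\|u\|^2I$. By the trace bound in (6),
$$\mathbb E_iF_i(0)\le\frac{\mathcal W^2L_cL_f\|u\|^2}{\theta R}\le\frac\lambda{\sqrt\chi}M=e^{-\ell^2/2}M.$$

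We now interpolate between these two bounds. The density $\varphi$ of $sg$ satisfies
$$\varphi(x-ty)=e^{t^2\|y\|^2/(2s^2)}\sqrt{\varphi(x)\,\varphi(x-2ty)}.$$
For any measurable $f\ge0$, Cauchy–Schwarz therefore yields
$$\mathbb Ef(z+ty+sg)\le e^{t^2\|y\|^2/(2s^2)}\sqrt{\mathbb Ef(z+sg)\;\mathbb Ef(z+2ty+sg)}.$$
Take $y=y_i$ and $f(x)=\big(h(x+\rho y)+h(x-\rho y)-2h(x)\big)/\rho^2$, which is nonnegative by convexity. Letting $\rho\to0$ gives
$$F_i(t)\le e^{t^2\|y_i\|^2/(2s^2)}\sqrt{F_i(0)F_i(2t)}.$$
The hypothesis on $u$ implies $\|y_i\|/s\le L_\star\|u\|/(\theta R)\le\ell/2$. Applying Cauchy–Schwarz over $i$, we obtain for $t\in[0,1]$
$$\mathbb E_iF_i(t)\le e^{\ell^2/8}\sqrt{e^{-\ell^2/2}M\cdot2M}=\sqrt2\,e^{-\ell^2/8}M.$$
Finally, $\psi(y_i)=\int_0^1(1-t)F_i(t)\,dt$ and $\ell e^{-\ell^2/8}\le2e^{-1/2}<\sqrt2$. Hence $\mathbb E_i\psi(y_i)\le M/\ell$, as claimed. ∎

### Completion of the proof

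We first treat choice (I). Let $\theta=2\sqrt{\eta\tau L_{\rm eff}}$, so that $\theta\le\gamma/33$. Fix any $R_0>\sqrt\ell\,\nu$.

Write $x_k=u+e$ with $u=P_{\mathcal M}(z_k)$, and put
$$r_i=w_i-A_ie,\qquad X_i=-\eta\tau H_iu,\qquad Y_i=\eta\tau A_i^Tr_i.$$
The update has the form required in Lemma A.1, with $\xi_k=0$ and
$$p_k=(I-\tau H)(u+e)+\tau A^Tw/n,\qquad D_k=X_i+Y_i-\mathbb E_i(X_i+Y_i).$$
Let $R\ge h(z_k)+R_0$. Then $\|u\|\le2R$ by (5), and $\tau\,\mathbb E_i\|r_i\|^2\le\nu^2\le R^2/\ell$.

*Condition (i).* By A.4 and (5), $h((I-\tau H)u)\le(1-\gamma)h(z_k)$. By (4) and Cauchy–Schwarz, $h((I-\tau H)e)\le(1+\sqrt{2\lambda})\varepsilon$. So we may take $a_1=3\sqrt\lambda\,\varepsilon+\delta_0$ and $a_2=0$.

*Condition (ii).* Since $D_k$ is centered, (4) gives, for $v\in\overline{\mathcal T}$,
$$\mathbb E_k\langle v,D_k\rangle_+=\tfrac12\mathbb E_k|\langle v,D_k\rangle|\le\eta\tau\,\mathbb E_i\big[\|A_iv\|(\|A_iu\|+\|r_i\|)\big]\le\eta\big(2\|u\|+\sqrt2\,\nu\big)\le6\eta R.$$

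*Condition (iii).* Let $\psi=\psi_{R,\bar z_k}$. By convexity and Jensen's inequality,
$$\mathbb E_k\psi(D_k)\le\frac14\sum_\pm\big(\mathbb E_i\psi(\pm4X_i)+\mathbb E_i\psi(\pm4Y_i)\big).$$
We have $\|4\eta\tau u\|\le2\theta^2R/L_{\rm eff}\le\theta R/(2L_{\rm eff})$. Parts (b) and (a) of Lemma A.2 therefore give
$$\mathbb E_i\psi(\pm4X_i)\le\frac{64\eta^2\tau L_{\rm eff}R}\theta,\qquad\mathbb E_i\psi(\pm4Y_i)\le\frac{8\eta^2\tau L_\star\nu^2}{\theta R}\le\frac{8\eta^2\tau L_{\rm eff}R}\theta.$$
Hence $\mathbb E_k\psi(D_k)\le36\eta^2\tau L_{\rm eff}R/\theta=9\eta\theta R$.

Apply Lemma A.1 and let $R_0\downarrow\sqrt\ell\,\nu$, so that $\theta R_0\to2\sqrt{\eta\tau L_\star}\,\nu$. Together with $\|x_K\|\le2h(z_K)+\varepsilon$, this proves (3).

For choice (II), remove $w$ from $r_i$ and $p_k$, and set $\xi_k=\tau A_i^Tw_i$. The same argument applies with $a_1=3\sqrt\lambda\,\varepsilon$ and $a_2=\delta_0$. Every step remains valid with upper bounds in place of $L_s$, $L_c$ and $\mathcal W$. ∎

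## Appendix B. Proof of Theorem 3.2

We attach a random vertex to a fixed convex body. This device is classical in oracle lower bounds; see Brieden et al. (1998). Here the body is chosen to have small Gaussian width and to conceal the vertex even after some of its coordinates have been measured.

**Parameters.** Let $\bar\ell=\sqrt{\max\{1,\log\bar\chi\}}$, and set
$$m=\lfloor\bar L_s\rfloor,\qquad d=\Big\lceil\frac{64m}{\bar L_c}\Big\rceil,\qquad j_0=\frac d{1000\sqrt{\bar\chi}\,\bar\ell},\qquad j=\lfloor j_0\rfloor.$$
Then $d\le m$ and $32\bar\chi\bar{\mathcal W}^2\le d\le65\bar\chi\bar{\mathcal W}^2$. Since $\bar\ell^2\le\log\bar L_s$,
$$32\log Q\le\frac{j_0^2}d\le\frac{65\,\bar{\mathcal W}^2}{10^6\,\bar\ell^2}.\tag{10}$$
In particular $j_0\ge1$, so $j_0/2\le j\le d/1000$. It follows that
$$e^{-j^2/(2d)}\le Q^{-4}\le\frac1{8Q}.\tag{11}$$
As $\bar L_{\rm eff}=\bar L_s/(\sqrt{\bar\chi}\,\bar\ell)$, the budget $K$ of subset calls satisfies $Kd/m\le j_0/16\le j/8$.

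**The instances.** Take $q=1$ and $n=m$. The rows of $A$ are a uniformly random permutation of $m-d$ zero rows and the $d$ coordinate vectors multiplied by $\sqrt m$. Thus $H=I$ and $L_s=m$. Independently, draw $x^\dagger$ uniformly from $\{\pm1\}^d$. Define
$$\mathcal K=3\operatorname{conv}\{x\in\{0,\pm1\}^d:x\text{ has exactly }j\text{ nonzero entries}\},\qquad\mathcal M=\operatorname{conv}(\mathcal K\cup\{x^\dagger\}).$$
The support function of $\mathcal K$ is $3\|y\|_{(j)}$, where $\|y\|_{(j)}$ is the sum of the $j$ largest absolute entries of $y$.

**Their constants.** The cone $\mathcal C$ consists of the nonnegative multiples of $x-x^\dagger$ with $x\in\mathcal K$. For such $x$,
$$\|x-x^\dagger\|\ge\sqrt d-3\sqrt j\ge\sqrt d/2,\qquad\|x-x^\dagger\|_\infty\le4.$$
Hence $L_c\le64m/d\le\bar L_c$, and
$$h(g)\le\frac2{\sqrt d}\big(3\|g\|_{(j)}+|\langle g,x^\dagger\rangle|\big).$$
The variable $\|g\|_{(j)}$ is a maximum of at most $(2ed/j)^j$ centered Gaussians of variance $j$. Its mean is therefore at most $j\sqrt{2\log(2ed/j)}$. Moreover,
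$$\log(2ed/j)\le\log(4000e\sqrt{\bar\chi}\,\bar\ell)\le11\bar\ell^2.$$
By (10),
$$\mathcal W\le2+9\sqrt{11}\,\frac{j\bar\ell}{\sqrt d}\le2+\frac{\bar{\mathcal W}}4\le\bar{\mathcal W}.$$
So every instance lies in the stated class.

**A reference run.** Fix the internal randomness of the algorithm, and run it with every projection call answered by $P_{\mathcal K}$. We may assume that it reads exactly $K$ distinct rows. Each nonzero row reveals one sign of $x^\dagger$. Conditional on the history of this run, the unread rows are uniformly permuted, and the unrevealed signs are independent and uniform. We bound the probabilities of three events.

1. *More than $j$ signs are revealed.* The rows read form a uniform sample without replacement. The expected number of revealed signs is $Kd/m\le j/8$. By Markov's inequality, this event has probability at most $1/8$.

2. *At some projection call $z$, at most $j$ signs are known and $P_{\mathcal M}(z)\ne P_{\mathcal K}(z)$.* Put $y=z-P_{\mathcal K}(z)$, which is determined by the history. The optimality condition for convex projections gives $\langle y,P_{\mathcal K}(z)\rangle=3\|y\|_{(j)}$. By the same condition, the two projections agree if $\langle y,x^\dagger\rangle\le3\|y\|_{(j)}$.

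   The revealed coordinates and the $j$ largest coordinates of $y$ in absolute value contribute at most $2\|y\|_{(j)}$ to $\langle y,x^\dagger\rangle$. Every other coordinate has $|y_l|\le\|y\|_{(j)}/j$ and carries an independent sign. By Hoeffding's inequality, their contribution exceeds $\|y\|_{(j)}$ with probability at most $e^{-j^2/(2d)}$. By (11) and a union bound over the calls, this event has probability at most $1/8$.

3. *At most $j$ signs are revealed and $\|\hat x-x^\dagger\|^2<d/4$.* Condition on the final history. At least $0.999d$ signs are unrevealed. Each of them independently gives $|\hat x_l-x_l^\dagger|\ge1$ with probability at least $1/2$. Chebyshev's inequality bounds the probability of this event by $(d/4)/(0.24d)^2<1/8$.

With probability at least $5/8$, none of these events occurs. The true run then coincides with the reference run, and its error is at least $\sqrt d/2$. The error averaged over the instance and the internal randomness is thus at least $\frac5{16}\sqrt d$. Since $\|x^\dagger\|=\sqrt d$, some fixed instance satisfies the claim. ∎

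## Appendix C. Proof of Proposition 3.3

Take $x^\dagger=0$.

(a) This is the usual argument for projected stochastic gradient descent, combined with (5). Let $B_i=I-H_i/L_s$, so that $0\preceq B_i^2\preceq B_i$. Since $x_k\in\mathcal C$,
$$\mathbb E_k\|x_{k+1}\|\le2\,\mathbb E_i\|B_ix_k\|\le2\sqrt{x_k^T(I-H/L_s)x_k}\le2\sqrt{1-\mu_c/L_s}\;\|x_k\|.$$

(b) Choose unit vectors $a_1,\dots,a_m\in\mathbb R^m$ with pairwise inner products $c$. They exist because $(1-c)I+c\mathbf 1\mathbf 1^T$ is positive definite. Let
$$q=d=m,\qquad A_i=I-a_ia_i^T,\qquad\mathcal M=\{0,a_1,\dots,a_m\}.$$
Then $L_s=1$ and $\mu_c=a_j^THa_j=(1-\frac1m)(1-c^2)$.

From $x_k=a_j$, subset $i$ produces the input $a_i$ if $i=j$, and $ca_i$ otherwise. The squared distances from $ca_i$ to $a_i$, to $0$ and to any other $a_l$ are $(1-c)^2$, $c^2$ and $1-c^2$. The first is strictly smallest. So $x_{k+1}=a_i$ in both cases, and we start at $x_0=a_1$.

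(c) Let $A=\sqrt d\,I$, $q=1$ and $\mathcal M=\{0\}\cup\{\pm1\}^d$, and start at a sign vector. Then $\mu_c=L_c=L_f=1$. A gradient step changes one coordinate to some value $t$. The nearest sign vector is at squared distance $(|t|-1)^2$. This is less than the squared distance $d-1+t^2$ to the origin, so every iterate is a sign vector. ∎

## Appendix D. Proof of Theorem 3.4

(a) We use the matrix deviation inequality of Liaw et al. (2017). For a bounded set $E\subset\mathbb R^d$ containing $0$, it states that, with probability at least $1-2e^{-t^2}$,
$$\sup_{x\in E}\big|\|Ax\|-\sqrt n\,\|x\|\big|\le C_0\Big(\mathbb E\sup_{x\in E}\langle g,x\rangle+t\sup_{x\in E}\|x\|\Big),$$
where $C_0$ is an absolute constant.

The set $E=(\mathcal T+\mathcal T)\cup(\mathcal T-\mathcal T)$ has width at most $4\mathcal W$ and radius at most 2. For $C$ large enough, the right-hand side is at most $\sqrt n/10$. Then $|x^T(H-I)x|\le0.41$ on $E$. Polarization gives $|v^T(H-I)u|\le\frac14$ for $u,v\in\mathcal T$. Hence $\mu_c\ge\frac34$, and A.4 holds with $\gamma=\frac12$.

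(b) Take $x^\dagger=0$. We apply Lemma A.1 with the Gaussian smoothing and
$$\gamma=1,\qquad p_k=\xi_k=0,\qquad\theta=\mathcal W\sqrt{\eta/q}=\mathcal W\sqrt{2t/n}\le\tfrac1{33},\qquad R_0>\sigma+\varepsilon.$$
That lemma, (5) and (6) do not require A.3 or A.4. Condition (i) holds with $a=0$.

Let $G=S_{k+1}A$ and $r=S_{k+1}w-Gx_k$, so that $D_k=\eta(x_k+G^Tr/q)$. The current subset is independent of the past. Thus, conditionally, $r\sim\mathcal N(0,\omega^2I_q)$ with $\omega^2=\sigma^2+\|x_k\|^2$. For $R\ge h(z_k)+R_0$, (5) gives $\omega\le2R$. If $\omega=0$ then $D_k=0$, so assume $\omega>0$.

Gaussian conditioning on $r$ gives $D_k=D'+D''$, where
$$D'=\eta\Big(1-\frac{\|r\|^2}{q\omega^2}\Big)x_k,\qquad D''\mid r\sim\mathcal N\Big(0,\ \rho^2\Big(I-\frac{x_kx_k^T}{\omega^2}\Big)\Big),\qquad\rho=\frac{\eta\|r\|}q.$$
Both parts are centered. Also $\mathbb E_k\|D'\|^2\le2\eta^2\omega^2/q$ and $\mathbb E_k\rho^2=\eta^2\omega^2/q$. Hence $\mathbb E_k\langle v,D_k\rangle^2\le12\eta^2R^2$ for $\|v\|\le1$, which gives (ii).

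For (iii), condition on $r$. The covariance of $D''$ is at most $\rho^2I$. Jensen's inequality and subadditivity of $h$ give
$$\mathbb E\,\Phi_R(\bar z_k+D'+D'')\le\mathbb E\,h\big(\bar z_k+D'+\sqrt{s^2+\rho^2}\,g\big)\le\Phi_R(\bar z_k+D')+\frac{\mathcal W\rho^2}{2s}.$$
The trace bound in (6) gives $\psi_{R,\bar z_k}(D')\le\mathcal W\|D'\|^2/(2s)$. Therefore
$$\mathbb E_k\psi_{R,\bar z_k}(D_k)\le\frac{3\mathcal W\eta^2\omega^2}{2sq}\le\frac{6\mathcal W^2\eta^2R}{q\theta}=6\eta\theta R.$$

Apply Lemma A.1 with $K=m$, use $(1-t/m)^m\le e^{-t}$, and let $R_0\downarrow\sigma+\varepsilon$. With (5), this yields
$$\mathbb E\|x_m\|\le\frac{33}{16}\Big(e^{-t}\|z_0\|+33\theta(\sigma+\varepsilon)\Big)+\varepsilon\le3e^{-t}\|z_0\|+4\varepsilon+100\,\sigma\mathcal W\sqrt{t/n}.\qquad∎$$
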